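# Horizon-Free Error Certificates for Physics-Informed Models of Hydropower Cascades

Claude

*Autonomous unpublished manuscript*

**Keywords:** physics-informed neural networks, water hammer, a posteriori error estimates, pipe networks, nonlinear damping

## ABSTRACT

Salem and Saif bounded the $L_2$ error of a neural approximation to penstock flow by its residuals, with a constant that grows as the square root of the horizon. We remove this growth. Our estimate holds for Lipschitz solutions with bounded discharge on any finite connected pipe network with a reservoir and monotone valves, and no initial, boundary or junction condition need be imposed exactly. For their penstock the discharge bound is proved and every constant is explicit. If $\lambda$ is the friction number and $s\le1/\lambda$ is the $L_2$ norm of the interior residual, the worst-case error on a penstock at time $t$ is $\min\{\sqrt t\,s,\lambda^{-1/3}s^{2/3}\}$, up to absolute constants.

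We then study the pointwise error of bounded approximations whose residuals are uniformly at most a small number $\eta$. On a penstock it is $O(\sqrt\eta)$ for all time, and this is sharp. On networks it depends on the arithmetic of the travel times. For a star of three pipes with rationally independent travel times, the sharp horizon-free rate is $1/\log(1/\eta)$. For four or more such pipes, no horizon-free pointwise bound tends to zero with $\eta$.

## NOMENCLATURE

| Symbol | Definition |
|---|---|
| $(h,q)$, $(\hat h,\hat q)$ | exact and approximate head and discharge |
| $e,\ \varepsilon,\ w_\pm$ | errors $\hat h-h$, $\hat q-q$ and invariants $e\pm\varepsilon$ |
| $y(t),\ m(t)$ | $L_2$ error and maximum error |
| $r=(r_c,r_m),\ b$ | interior and node residuals |
| $\ell_j,\ A_j,\ \lambda_j$ | travel time, admittance and friction number of pipe $j$ |
| $\lambda,\ \Lambda$ | $\min_j\lambda_j$ and an upper bound on the linearised friction |

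## 1. INTRODUCTION

A state estimator for a hydropower plant runs for far longer than one wave period, and its most important output is the peak pressure. A guarantee for it should therefore survive long horizons and should control pointwise values.

The main theorem of Salem and Saif [1, Theorem 1] concerns one penstock, with the initial and upstream conditions imposed exactly. It states that

$$
y(t)^2\le 2t\,\|r\|_{L^2(\Omega_t)}^2+8M\|r_v\|_{L^1(0,t)},\tag{1}
$$

where $\Omega_t$ is the space-time domain up to time $t$, $r_v$ is the valve residual and $M$ bounds the unknown head error at the valve. For a residual of constant size, the resulting bound on $y$ grows linearly in $t$.

The proof of (1) discards the friction dissipation. Retaining it is delicate because quadratic friction degenerates at zero flow, which is the state approached after a closure, and a closed valve absorbs no energy. We determine how much control this degenerate dissipation provides.

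### 1.1. Contributions

All results use the assumptions of Section 3.1.

1. **A horizon-free estimate.** Theorem 1 bounds the $L_2$ error on any cascade independently of $t$, given a bound on the discharge. For the penstock of [1], Corollary 4 supplies that bound and gives a certificate with no unknown quantity.

2. **The exact worst case.** Proposition 5 shows that on a penstock with small interior residuals, the dependence on the horizon, the residual and the friction number is optimal up to absolute constants.

3. **Pointwise certificates.** Theorem 7 gives a sharp horizon-free bound on the maximum error in a penstock. Theorem 8 gives a horizon-free bound, for small residuals, on every cascade whose travel times span a rational vector space of dimension at most three.

4. **An obstruction at junctions.** Theorem 9 shows on star-shaped cascades that the rate in dimension three is optimal and that horizon-free pointwise certification fails from dimension four onwards.

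### 1.2. Organisation

Section 2 places the results in the literature and Section 3 sets up the problem. The theorems are stated and proved in Section 4. Section 5 discusses their scope and Section 6 concludes. Three short computations are deferred to the appendix.

## 2. RELATED WORK

**Residual certificates.** Mishra and Molinaro [2] derive error bounds for physics-informed networks from stability of the underlying equation. For linear evolution problems, Hillebrecht and Unger [3] treat boundary residuals through input-to-state stability, which requires exponential decay. They later remove that requirement for more regular boundary residuals [4]. Mukherjee et al. [5] combine stability constants with formally verified residual bounds. Cortés Castillo, Dahmen and Gopalakrishnan [6] obtain two-sided estimators under strong monotonicity. Quadratic friction near rest gives neither exponential decay nor strong monotonicity.

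**Nonlinear damping.** Our argument for Theorem 1 follows Nakao's method of difference inequalities on time windows [7]. Decay of the difference of two forced solutions under power damping was studied by Haraux and Zuazua [8]. For a string with fixed ends and interior forcing, Hölder dependence on the forcing is within reach of these methods, and we do not claim that principle as new. Theorem 1 adds networks, time-dependent nonlinear node laws and boundary residuals measured only in $L^2$.

Convex functionals of the Riemann invariants, used in Appendix A.2, come from Haraux [9]. Chitour et al. [10] develop the unforced $L^p$ theory on an interval for finite $p$. Sup-norm input-to-state estimates under strictly dissipative boundary conditions are due to Bastin, Coron and Hayat [11].

**Waves on networks.** Egger and Kugler [12] prove exponential stability on networks with linear damping. The semilinear analysis in [13] assumes that the derivative of the friction law has a positive lower bound. Chernyshev and Tolchennikov [14] relate the number of wave packets on a graph to the rational relations among its travel times, and we use a count of this kind. The hypersurface in Theorem 9 is the secular surface of Barra and Gaspard [15]. Competition between focusing and nonlinear absorption was studied in several space dimensions by Joly, Métivier and Rauch [16]. We know of no earlier result linking pointwise residual stability on a network to the rational rank of its travel times.

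## 3. PROBLEM FORMULATION

### 3.1. Governing System

A *cascade* is a finite connected graph of $n$ pipes. Position in pipe $j$ is measured by travel time, $x\in[0,\ell_j]$, in units for which $\min_j\ell_j=1$. The pipe carries the discharge $A_jq$, with $A_j>0$, and

$$
h_t+q_x=0,\qquad q_t+h_x+\lambda_j\phi(q)=0,\qquad \phi(q)=q|q|,\quad\lambda_j>0.
$$

At a pipe end meeting a node $\nu$, let $q^\nu=\pm q$ be oriented towards $\nu$. We make four assumptions.

**A1.** All ends at $\nu$ share one head $h_\nu$. Either $\nu$ is a reservoir, where $h_\nu=H_\nu(t)$ is a given continuous function, or $\sum_jA_jq_j^\nu=\Psi_\nu(t,h_\nu)$, where $\Psi_\nu$ is continuous and nondecreasing in the head. Junctions and closed valves have $\Psi_\nu=0$.

**A2.** At least one node is a reservoir.

**A3.** The solution $(h,q)$ and the approximant $(\hat h,\hat q)$ are Lipschitz on each $[0,\ell_j]\times[0,T]$.

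**A4.** A constant $\Lambda$ satisfies $\lambda_j(|q|+|\hat q|)\le\Lambda$ throughout.

The *geometry* consists of the graph with its reservoirs and the numbers $\ell_j,A_j$. A *penstock* is a single pipe with $\ell_1=A_1=1$ and a reservoir at $x=0$.

The norm $\|\cdot\|$ is that of $L^2$ over the cascade with measure $A_j\,dx$. Vectors indexed by pipe ends carry the Euclidean norm with the same weights. We put

$$
y(t)^2=\|e\|^2+\|\varepsilon\|^2=\tfrac12\big(\|w_+\|^2+\|w_-\|^2\big),\qquad m(t)=\max_x(|e|+|\varepsilon|)=\max_{x,\pm}|w_\pm|.
$$

### 3.2. Residuals

The interior residuals are $r_c=\hat h_t+\hat q_x$ and $r_m=\hat q_t+\hat h_x+\lambda_j\phi(\hat q)$.

Let $\langle\cdot\rangle$ be the $A_j$-weighted mean over the ends at $\nu$, and let $A_\nu$ be the sum of their weights. At a reservoir put $P_\nu(t,\sigma)=H_\nu(t)$. Elsewhere let $P_\nu(t,\sigma)$ be the unique root $p$ of $p+\Psi_\nu(t,p)/A_\nu=\sigma$. Then $P_\nu$ is nondecreasing and 1-Lipschitz in $\sigma$, and A1 is equivalent to $h_j=P_\nu(t,\langle h+q^\nu\rangle)$ at every end. The node residual is

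$$
b_j=\hat h_j-P_\nu\big(t,\langle\hat h+\hat q^\nu\rangle\big).
$$

At a reservoir this is the head mismatch. At a penstock valve, $|b|\le|r_v|$ with $r_v=\hat q-\Psi(t,\hat h)$, because $p\mapsto p+\Psi(t,p)$ does not decrease distances.

### 3.3. Characteristic Structure of the Error

By Appendix A.1,

$$
\lambda_j\big(\phi(\hat q)-\phi(q)\big)=a\varepsilon,\qquad \tfrac\lambda2|\varepsilon|\le a\le\Lambda.\tag{2}
$$

The error therefore solves the frictionless system with forcing $f=(r_c,\ r_m-a\varepsilon)$. With $r_\pm=r_c\pm r_m$,

$$
(\partial_t\pm\partial_x)w_\pm=f_\pm:=r_\pm\mp a\varepsilon.\tag{3}
$$

At a node write $w^{\rm in}=e+\varepsilon^\nu$ and $w^{\rm out}=e-\varepsilon^\nu$. There is a number $\kappa=\kappa_\nu(t)\in[0,1]$, zero at reservoirs, such that

$$
e_j=\kappa\langle w^{\rm in}\rangle+b_j,\qquad w^{\rm out}=S_\kappa w^{\rm in}+2b,\qquad (S_\kappa w)_j=2\kappa\langle w\rangle-w_j.\tag{4}
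$$

The map $S_\kappa$ is a contraction, since $|S_\kappa w|^2=|w|^2-4\kappa(1-\kappa)A_\nu\langle w\rangle^2$.

## 4. THEORETICAL ANALYSIS

### 4.1. A Posteriori Stability

Let $L=2\lceil\max_j\ell_j\rceil$. For a time interval $I$ define

$$
\rho(I)=\int_I\|r\|\,dt+\sqrt{2L}\,(1+\sqrt\Lambda)\,\|b\|_{L^2(I)},\qquad D(I)=\int_I\|\sqrt a\,\varepsilon\|^2dt.
$$

For fixed $t\le T$ put $\rho_k=\rho([kL,(k+1)L]\cap[0,t])$, $\bar\rho=\max_k\rho_k$ and $\delta=(\sum_k\rho_k^2)^{1/2}$. The Cauchy–Schwarz inequality gives

$$
\delta\le\sqrt L\,\|r\|_{L^2(\Omega_t)}+\sqrt{2L}\,(1+\sqrt\Lambda)\|b\|_{L^2(0,t)}.\tag{5}
$$

**Theorem 1.** Assume A1–A4. There are constants $K,c_0>0$, depending only on the geometry, such that with $\gamma=c_0\lambda(1+2\Lambda)^{-3}$ and for every $t\le T$,

$$
y(t)\le y(0)+\min\Big\{\sum_k\rho_k,\quad K\bar\rho+\sqrt{\bar\rho/\gamma},\quad K\delta+\tfrac65\gamma^{-1/3}\delta^{2/3}\Big\}.
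$$

For a penstock one may take $K=16$ and $c_0=1/36$.

The proof uses two lemmas. The first keeps the dissipation in the energy balance.

**Lemma 2.** If $I=[t_1,t_2]$ has length at most $L$, then

$$
\big(y(t_2)^2+D(I)\big)^{1/2}\le y(t_1)+\rho(I).
$$

**Proof.** Suppose first that $t_2-t_1\le1$, and let $B=\|b\|_{L^2(I)}$. Let $z_\pm$ be the freely transported waves that vanish at time $t_1$ and leave each pipe end with amplitude $2b$. They do not reach the opposite end before $t_2$, and

$$
\tfrac12\big(\|z_+\|^2+\|z_-\|^2\big)\le2B^2.
$$

In particular $z_q=(z_+-z_-)/2$ satisfies $\|z_q\|^2\le2B^2$.

The differences $v_\pm=w_\pm-z_\pm$ obey (3) and $v^{\rm out}=S_\kappa v^{\rm in}$. Put $Y^2=\frac12(\|v_+\|^2+\|v_-\|^2)$. Integrate along characteristics and use the contraction property at the nodes. In integrated form this gives

$$
(Y^2)'\le2Y\|r\|-2\int a\varepsilon(\varepsilon-z_q)\le2Y\|r\|-\int a\varepsilon^2+2\Lambda B^2.
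$$

Hence

$$
Y(t)^2+D([t_1,t])\le G(t):=y(t_1)^2+2\Lambda B^2+2\int_{t_1}^tY\|r\|.
$$

Since $Y\le\sqrt G$, we have $(\sqrt G)'\le\|r\|$. Together with $y\le Y+\sqrt2B$, this yields

$$
\big(y(t_2)^2+D(I)\big)^{1/2}\le y(t_1)+\int_I\|r\|+\sqrt2(1+\sqrt\Lambda)B.
$$

Such inequalities concatenate over adjacent intervals by the triangle inequality in $\mathbb R^2$. A general $I$ splits into at most $L$ pieces of length at most one, and the corresponding norms of $b$ sum to at most $\sqrt L\,\|b\|_{L^2(I)}$. ■

The second lemma shows that a large error must dissipate energy, whatever the valves do.

**Lemma 3.** There are constants $K_0\ge1$ and $c_0>0$, depending only on the geometry, such that with $\gamma$ as in Theorem 1 every interval $I=[t_1,t_2]$ of length $L$ satisfies

$$
y(t_2)\le K_0\,\rho(I)+\big(D(I)/(6\gamma)\big)^{1/3}.
$$

For a penstock one may take $K_0=3$ and $c_0=1/36$.

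**Proof.** Let $t_*$ be the midpoint of $I$. On a pipe of length $\ell$ consider the diamond $\Diamond=\{|t-t_*|\le\min(x,\ell-x)\}$ and the free waves

$$
w^0_\pm(x,t)=w_\pm(x\mp(t-t_*),t_*),\qquad\varepsilon^0=(w_+^0-w_-^0)/2.
$$

The characteristic coordinates map $\Diamond$ onto $[0,\ell]^2$ with Jacobian 2. If $\bar e$ is the mean of $e(\cdot,t_*)$ on the pipe, then with unweighted norms at time $t_*$,

$$
8\int_\Diamond(\varepsilon^0)^2=\int_0^\ell\!\!\int_0^\ell\big(w_+(x_1)-w_-(x_2)\big)^2dx_1dx_2\ge2\ell\big(\|e-\bar e\|^2+\|\varepsilon\|^2\big).\tag{6}
$$

*General cascade.* Here $C$ depends only on the geometry. Let $N$ be the $L^2$ norm of $\varepsilon$ over the cascade and $I$, and put

$$
Z=N+\int_I\|f\|+\|b\|_{L^2(I)}\le C\big((1+\Lambda)N+\rho(I)\big).
$$

In each diamond,

$$
(w_\pm-w_\pm^0)(x,t)=\int_{t_*}^tf_\pm(x\mp(t-s),s)\,ds.
$$

By Minkowski's inequality, this difference has $L^2$ norm at most $CZ$ on every horizontal or vertical segment of the diamond. Thus (6) gives $\|e-\bar e_j\|+\|\varepsilon\|\le CZ$ at time $t_*$ on each pipe $j$. The same representation then shows that $e(\ell_j/2,\cdot)-\bar e_j$ has $L^2$ norm at most $CZ$ on $|t-t_*|\le\frac12$.

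It remains to bound the means. Let $\omega$ be the tent function of integral one on $|t-t_*|\le\frac12$, and put $E_j(x)=\int\omega e\,dt$. We have just shown that $|E_j(\ell_j/2)-\bar e_j|\le CZ$. The momentum equation gives

$$
E_j'=\int\big(\omega'\varepsilon+\omega(r_m-a\varepsilon)\big)dt,\qquad\text{so}\qquad\|E_j'\|\le CZ.
$$

By (4), $E_j-\int\omega b_j\,dt$ has the same value at all ends of a node, and that value is zero at a reservoir. Integrating along a path from a reservoir gives $|E_j|\le CZ$ everywhere. Therefore $y(t_*)\le CZ$.

Lemma 2 gives $y(t_2)\le y(t_*)+\rho(I)$. Finally, (2) and Hölder's inequality give $\lambda N^3\le CD(I)$. The claim follows.

*Penstock.* Now $L=2$. Extend $e(\cdot,t_*)$ oddly and $\varepsilon(\cdot,t_*)$ evenly to $[-1,1]$. The mean of $e$ vanishes, and (6) with $\ell=2$ becomes

$$
y(t_*)\le\sqrt2\,\|\varepsilon^0\|_{L^2(\triangle)},\qquad\triangle=\{0\le x\le1-|t-t_*|\}.
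$$

Redefine $N=\|\varepsilon\|_{L^2(\triangle)}$. In $\triangle$, the error differs from the free solution by two terms: the response to $f$ with conservative reflection at $x=0$, and a transported signal of amplitude $2b$. On every horizontal slice their sum has norm at most

$$
\int_I\|r\|+\sqrt2\Lambda N+\sqrt2\|b\|_{L^2(I)}\le\rho(I)+\sqrt2\Lambda N.
$$

It follows that $\|\varepsilon^0\|_{L^2(\triangle)}\le(1+2\Lambda)N+\sqrt2\rho(I)$, and so

$$
y(t_2)\le\sqrt2(1+2\Lambda)N+3\rho(I).
$$

The triangle has area one, so $N^3\le2D(I)/\lambda$. Since $4\sqrt2<6$, the stated constants are admissible. ■

**Proof of Theorem 1.** The first bound follows by iterating Lemma 2. For the others we may assume $\bar\rho>0$. Write $y_k=y(kL)$ and fix $\theta\ge\max\{y(0),5K_0\bar\rho\}$.

Consider a complete window with $y_{k+1}>\theta$. By Lemma 3 its dissipation is at least $6\gamma(4y_{k+1}/5)^3\ge3\gamma y_{k+1}^3$. Lemma 2 and the inequality $\sqrt{1+3x}\ge1+\min(x,1)$ give

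$$
y_{k+1}+\min\{\gamma\theta^2,\theta\}\le y_{k+1}\sqrt{1+3\gamma y_{k+1}}\le y_k+\rho_k.
$$

Since $\rho_k\le\theta$, every complete window satisfies

$$
y_{k+1}\le\max\big\{\theta,\ y_k+(\rho_k-\gamma\theta^2)_+\big\}.
$$

By induction, and by Lemma 2 on the last incomplete window,

$$
y(t)\le\theta+\bar\rho+\sum_k(\rho_k-\gamma\theta^2)_+.
$$

Take $\theta=y(0)+5K_0\bar\rho+\theta_0$ and $K=5K_0+1$. For $\theta_0=\sqrt{\bar\rho/\gamma}$ the sum vanishes, which gives the second bound.

For $\theta_0=(\delta^2/(2\gamma))^{1/3}$, the inequality $(\rho-s)_+\le\rho^2/(4s)$ bounds the sum by $\theta_0/2$. The third bound follows from $\bar\rho\le\delta$ and $\frac32\,2^{-1/3}<\frac65$. ■

The second bound is the one suited to continuous operation. It depends on the worst single window and not on the accumulated residual.

### 4.2. The Certificate for a Penstock

The problem in [1] is a penstock with

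$$
h(0,t)=0,\qquad\Psi(t,h)=\tau(t)\sqrt{(1+h/h_0)_+},\qquad(h,q)|_{t=0}=(-\lambda x,1),
$$

where $h_0>0$ and $\tau$ is continuous with $0\le\tau\le1$.

**Corollary 4.** For this problem, under A3, put

$$
\bar q=\max\Big\{1+\lambda,\ h_0+\frac1{4h_0}\Big\},\qquad\Lambda=\lambda\big(\bar q+\sup|\hat q|\big),
$$

$$
\delta_*=\sqrt2\,\|r\|_{L^2(\Omega_t)}+2(1+\sqrt\Lambda)\big(\|\hat h(0,\cdot)\|_{L^2(0,t)}^2+\|r_v\|_{L^2(0,t)}^2\big)^{1/2}.
$$

Then

$$
y(t)\le y(0)+\min\Big\{\sqrt{\lceil t/2\rceil}\,\delta_*,\quad16\,\delta_*+4(1+2\Lambda)\lambda^{-1/3}\delta_*^{2/3}\Big\}.
$$

**Proof.** Appendix A.2 shows that $|q|\le\bar q$, so A4 holds. Apply Theorem 1, using (5), $|b|\le|r_v|$ at the valve, and $\frac65\,36^{1/3}<4$. ■

The quantity $M$ of (1) has disappeared, and the valve residual enters through the mean-square norm used in training. The upstream condition may be penalised at no cost in growth. In particular, the exponential factor in [1, Proposition 2], described there as not removable in general, can be removed.

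### 4.3. Sharpness

**Proposition 5.** Consider a penstock at rest with a closed valve. Let $t>0$ and $0<\lambda s\le1$. There are Lipschitz approximants with exact initial and boundary data and $\lambda|\hat q|\le\frac12$ such that, respectively,

1. $\|r\|_{L^2(\Omega_t)}\le s$ and $y(t)\ge\frac13\min\{\sqrt t\,s,\ \lambda^{-1/3}s^{2/3}\}$;
2. $|r_c|+|r_m|\le s$ almost everywhere and $m(t)\ge y(t)\ge\frac13\min\{ts,\ \sqrt{s/\lambda}\}$.

**Proof.** Let $\alpha(t')$ vanish up to time $t-S$ and then increase linearly to $\alpha_0$ at time $t$. Put

$$
\hat h=\alpha(t')\sin\tfrac{\pi x}2\sin\tfrac{\pi t'}2,\qquad\hat q=\alpha(t')\cos\tfrac{\pi x}2\cos\tfrac{\pi t'}2.
$$

The boundary conditions hold and $y(t)=\alpha_0/\sqrt2$. The residual vanishes before $t-S$, and afterwards $|r_c|+|r_m|\le\alpha_0/S+\lambda\alpha_0^2$.

For the first claim take $S=\min\{t,(\lambda s)^{-2/3}\}$ and $\alpha_0=\frac12\sqrt S\,s$. The residual is then at most $s/\sqrt S$.

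For the second take $S=\min\{t,(\lambda s)^{-1/2}\}$ and $\alpha_0=\frac12Ss$. The residual is then at most $s$. In both cases $\lambda\alpha_0\le\frac12$. ■

When $y(0)=0$, $b=0$, $\Lambda\le1$ and $\lambda s\le1$, Theorem 1 bounds $y(t)$ on any penstock by an absolute constant times the same two minima. These minima are therefore the worst-case $L_2$ errors in that class.

### 4.4. Pointwise Error in a Penstock

Let $\eta$ bound $m(0)$, every $|b_j|$, and the essential supremum of $|r_c|+|r_m|$ on $[0,T]$. Along a characteristic, let $u$ be the invariant it carries and $v$ the opposite invariant. By (2) and (3),

$$
u'=-\tfrac a2(u-v)+\tilde r,\qquad|\tilde r|\le\eta,\qquad\tfrac\lambda4|u-v|\le a\le\Lambda.\tag{7}
$$

Since $w_\pm$ and $a\varepsilon$ are continuous, the integrated form of (7) extends from almost every characteristic to every one.

**Lemma 6.** Assume A1–A4. On a characteristic segment lying in one pipe,

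$$
\|v\|_{L^2(dt)}\le C\big(\eta+\sqrt{\eta/\lambda}\big),
$$

where $C$ depends only on the geometry and $\Lambda$.

**Proof.** By symmetry let the segment be $x=t-t_0$ for $t_1\le t\le t_2$, so that $v=w_-$. For $t\le(t_1+t_2)/2$ put $t'=t_1$, and otherwise put $t'=t_2$. The opposite characteristic through $(t-t_0,t)$ stays in the pipe between times $t$ and $t'$. Hence

$$
v(t)=w_-(2t-t_0-t',t')+\int_{t'}^tf_-(2t-t_0-s,s)\,ds.
$$

Apply Minkowski's inequality on each half of the segment and use $\|f\|\le\|r\|+\Lambda y$. This bounds the norm of $v$ by $C(\max y+\eta)$. The second bound of Theorem 1 completes the proof. ■

**Theorem 7.** On a penstock, under A1–A4,

$$
\max_{t\le T}m(t)\le C\big(\eta+\sqrt{\eta/\lambda}\big),
$$

where $C$ depends only on $\Lambda$.

**Proof.** Let the maximum $m_*$ be attained by one of the invariants at time $t_*$. Follow its characteristic backwards, with reflections, over $J=[(t_*-1)_+,t_*]$. Put $U=|u|$, $V=|v|$ and $\Delta=m_*-U$. Then $\Delta\ge0$, $\Delta(t_*)=0$ and $V-U\le\Delta$.

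There are at most two reflections, and by (4) each lowers $\Delta$ by at most $2\eta$. Between reflections, (7) gives

$$
\Delta'\ge\tfrac a2(U-V)-\eta\ge\tfrac\lambda8(U-V)_+^2-\tfrac\Lambda2\Delta-\eta.
$$

Multiplying by $\exp(\Lambda(t-t_*)/2)$ and integrating, we obtain

$$
\Delta(t)+\frac\lambda8\int_t^{t_*}(U-V)_+^2\le5\exp(\Lambda/2)\,\eta,\qquad t\in J.
$$

If $t_*\le1$, then $m_*=U(0)+\Delta(0)\le C\eta$. Otherwise, integrate $m_*\le\Delta+(U-V)_++V$ over $J$. The last display bounds the first two integrals, and Lemma 6 bounds the third. ■

Proposition 5 shows that the order $\sqrt{\eta/\lambda}$ is optimal for $\lambda\eta\le1$.

### 4.5. Pointwise Error in a Cascade

At a junction, $S_\kappa$ contracts the Euclidean norm but can increase the maximum norm. The relevant quantity is then the number of waves that can converge on one point. Let $d$ be the dimension of the rational span of $\ell_1,\dots,\ell_n$.

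**Theorem 8.** Assume A1–A3, $|\hat q|\le Q$ and $d\le3$. There are constants $\eta_0,C>0$, depending only on the geometry, the $\lambda_j$ and $Q$, such that for $0<\eta\le\eta_0$,

$$
\max_{t\le T}m(t)\le C\begin{cases}\eta^{1/3},&d=1,\\ \eta^{1/6},&d=2,\\ 1/\log(1/\eta),&d=3.\end{cases}
$$

**Proof.** It suffices to prove the bound at any time $t_*$ such that $m\le1$ on $[0,t_*]$. For small $\eta_0$ the bound is below one, so continuity then prevents $m$ from reaching one. On $[0,t_*]$, A4 holds with $\Lambda=(2Q+1)\max_j\lambda_j$. Constants below have the dependence stated in the theorem.

*Counting rays.* A *ray* is one complete traversal of a pipe by a characteristic. We use only its part with $0\le t\le t_*$. Choose an interior point of a pipe at time $t_*$ and one of the two rays through it, and let $s_0$ be its departure time, which may be negative.

Put $\mathcal S=\{\sum_jk_j\ell_j:k_j\in\mathbb N_0\}$. Let $\mathcal R$ consist of all rays, in all pipes and both directions, that depart at a time in $s_0-\mathcal S$.

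The $\ell_j$ generate a free abelian group of rank $d$. In a fixed basis, elements of $\mathcal S$ not exceeding $s+L$ have coordinates $O(1+s)$. Once $d-1$ coordinates are chosen, membership of a given interval of length $L$ leaves $O(1)$ choices for the last.

Consequently at most $C(1+s)^{d-1}$ rays of $\mathcal R$ are present at time $t_*-s$. For $S\ge1$, at most $CS^d$ of them meet the time interval $[t_*-S,t_*]$.

*Energy of the rays.* Let $E(t)=\sum A_ju^2$, summed over the rays of $\mathcal R$ present at time $t$. At a time in $s_0-\mathcal S$, every ray arriving at a node belongs to $\mathcal R$. By (4) and $m\le1$, the function $E$ then jumps upwards by at most $C\eta$. At other times no ray of $\mathcal R$ departs, so $E$ can only jump downwards.

Along a ray, (7) and $u(u-v)\ge\frac12(u-v)^2-\frac12v^2$ give

$$
(u^2)'\le-\tfrac\lambda8|u-v|^3+\tfrac\Lambda2v^2+2\eta\le-c|u|^3+C(v^2+\eta).
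$$

The second step uses $|u|^3\le4|u-v|^3+4|v|^3$ and $|v|\le1$. By Lemma 6, the last term integrates to at most $C\eta$ on each ray.

Sum over the rays and apply Hölder's inequality. With $g(t)=(1+t_*-t)^{-(d-1)/2}$, we obtain for $(t_*-S)_+\le t\le t_*$

$$
E(t)\ge Y(t):=E(t_*)-C\eta S^d+c\int_t^{t_*}E^{3/2}g\,dt'.
$$

If $t_*\le S$, take $t=0$ and use $E(0)\le CS^{d-1}\eta^2$. This gives $E(t_*)\le C\eta S^d$.

If $t_*>S$ and $Y(t_*)>0$, then $Y$ is positive and $(Y^{-1/2})'\ge cg/2$. Hence $Y(t_*)^{-1/2}\ge\frac c2\int_{t_*-S}^{t_*}g$. In every case,

$$
E(t_*)\le C\eta S^d+C\Big(\int_0^S(1+s)^{-(d-1)/2}ds\Big)^{-2}.
$$

The chosen ray was arbitrary, so the same bound holds for $m(t_*)^2$ with a new constant. Take $S=\eta^{-1/3}$ for $d=1,2$ and $S=\eta^{-1/4}$ for $d=3$. ■

### 4.6. Refocusing at a Junction

The last integral stays bounded as $S\to\infty$ when $d\ge4$. We show that this corresponds to a real failure of stability.

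A *star* consists of $n$ pipes joined at $x=0$ by a junction with $\Psi=0$. Pipe 1 ends at a reservoir of head zero, and the others end at closed valves. We take the exact solution to be the rest state.

**Theorem 9.** Consider a star with $n\ge2$ and rationally independent travel times. If $n=2$, assume $A_1\ne A_2$. There are constants $c,C>0$ such that, for every sufficiently small $\eta>0$, some $C^1$ approximant on an interval $[0,T]$ with $T\le C\eta^{-1/2}$ has the following properties. It satisfies the initial and node conditions exactly, $|\hat h|+|\hat q|\le1$, $|r_c|+|r_m|\le\eta$, and

$$
m(T)\ge c\begin{cases}\eta^{1/4},&n=2,\\ 1/\log(1/\eta),&n=3,\\ 1,&n\ge4.\end{cases}
$$

**Proof.** We construct a frictionless train of narrow pulses that focuses into one pulse, and then show that friction cannot absorb it. Constants depend only on the geometry and the $\lambda_j$.

*Amplitudes.* By Appendix A.3, the hypersurface

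$$
\Sigma=\Big\{\xi\in(-\tfrac\pi2,\tfrac\pi2)^n:\ \sum_jA_j\tan\xi_j=0\Big\}
$$

has an open patch on which the Gaussian curvature does not vanish. Let $\mu$ be a probability measure with smooth density compactly supported in that patch. For $k\in\mathbb Z^n$ define

$$
c_j^\pm(k)=(-1)^{k_1}\operatorname{Re}\int(1\pm i\tan\xi_j)\exp(2ik\cdot\xi)\,d\mu(\xi).
$$

We use the following stationary phase theorem [17, Chapter VIII, §3.1, Theorem 1]. The Fourier transform of a smooth compactly supported density on a hypersurface in $\mathbb R^n$ with nonvanishing Gaussian curvature is $O(|k|^{-(n-1)/2})$. Thus

$$
|c_j^\pm(k)|\le C(1+|k|)^{-(n-1)/2},\qquad c_j^\pm(0)=1.\tag{8}
$$

Let $k^{(j)}$ be $k$ with its $j$th entry increased by one. Put $\sigma_1=-1$ and $\sigma_j=1$ for $j>1$. The definition of $\Sigma$ and the identity $(1-i\tan\xi)\exp(2i\xi)=1+i\tan\xi$ give

$$
c_j^++c_j^-\ \text{is independent of }j,\qquad\sum_jA_j(c_j^+-c_j^-)=0,\qquad c_j^-(k^{(j)})=\sigma_jc_j^+(k).\tag{9}
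$$

*Pulses.* For $R\ge2$ put $\chi_k=\min\{1,(2-|k|/R)_+\}$. All sums below run over $|k|\le2R+1$. Choose $t_0\le CR$ such that the times $t_k=t_0+2\sum_jk_j\ell_j$ all exceed $L+2$ in this range. These times are distinct by rational independence.

Take $p\in C_c^\infty(-1,1)$ with $0\le p\le1$ and $p=1$ on $[-\frac12,\frac12]$. Choose $0<\zeta<\frac12$ so small that the functions $p_k(t)=p((t-t_k)/\zeta)$ have disjoint supports. For $0<\alpha\le1$, define on pipe $j$

$$
W_+=\alpha\sum_kc_j^+(k)\Big[\chi_k+(\chi_{k^{(j)}}-\chi_k)\frac x{\ell_j}\Big]p_k(t-x),\qquad W_-=\alpha\sum_kc_j^-(k)\chi_k\,p_k(t+x).
$$

Let $\tilde h=(W_++W_-)/2$ and $\tilde q=(W_+-W_-)/2$. These functions vanish near $t=0$. The first two relations in (9) give the junction conditions. The third, together with $p_{k^{(j)}}(t+\ell_j)=p_k(t-\ell_j)$, gives $W_-=\sigma_jW_+$ at $x=\ell_j$. Hence every node condition holds.

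We have $(\partial_t-\partial_x)W_-=0$. Put $F=(\partial_t+\partial_x)W_+$. The differences $\chi_{k^{(j)}}-\chi_k$ are at most $1/R$ in modulus and vanish for $|k|<R-1$. By (8) and the disjointness of the supports,

$$
|F|\le C\alpha R^{-(n+1)/2},\qquad\iint|\tilde q|^3\,dx\,dt\le C\alpha^3\zeta\,\Gamma_R,\qquad\Gamma_R:=\sum_k(1+|k|)^{-3(n-1)/2}.\tag{10}
$$

*Friction.* Let $(\hat h,\hat q)$ solve the nonlinear system with forcing $r_c=r_m=F/2$, zero initial data and exact node conditions. The forcing is smooth and vanishes near $t=0$, the node conditions are linear, and $\phi\in C^1$. The method of characteristics therefore gives a $C^1$ solution for as long as it remains bounded.

The difference $z=(\hat h-\tilde h,\hat q-\tilde q)$ has zero net energy flux at every node. Thus

$$
\frac12\frac d{dt}\|z\|^2=-\int\lambda_j\phi(\hat q)(\hat q-\tilde q)\le\int\lambda_j\big(|\tilde q|\hat q^2-|\hat q|^3\big)\le\int\lambda_j|\tilde q|^3.
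$$

By (10), $\|z\|^2\le C_1\alpha^3\zeta\Gamma_R$ throughout the interval of existence.

Suppose that $m<\alpha/2$ as long as the solution exists in $[0,t_0+\frac12]$. Then it exists on this whole interval. At time $t_0+\frac12$ we have $W_+=\alpha$ on the part $|x-\frac12|\le\zeta/2$ of pipe 1. Therefore $\|z\|^2\ge A_1\zeta\alpha^2/8$.

The two bounds contradict each other if $\alpha=c_1/\Gamma_R$ with $c_1$ sufficiently small. For this choice there is a first time $T\le t_0+\frac12$ at which $m(T)=\alpha/2$.

Finally, $\Gamma_R$ is comparable to $R^{1/2}$ for $n=2$, to $\log R$ for $n=3$, and to $1$ for $n\ge4$. In each case (10) gives $|r_c|+|r_m|=|F|\le CR^{-2}$. Taking $R$ to be a large constant times $\eta^{-1/2}$ proves the theorem. ■

Networks with tanh activation are dense in $C^1$ on compact sets [18, Theorem 4.1]. The same lower bounds therefore hold for one such network per pipe, provided the initial and node residuals may also be of size $\eta$.

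## 5. DISCUSSION

### 5.1. What the Results Establish

The $L_2$ certificate extends to every cascade satisfying A1–A4. The pointwise certificate depends on the geometry. The table gives the horizon-free rates as $\eta\to0$ for bounded approximants, with rationally independent travel times in the stars.

| Geometry | Upper bound | Lower bound |
|---|---|---|
| Penstock | $\eta^{1/2}$ | $\eta^{1/2}$ |
| Two-pipe star, unequal admittances | $\eta^{1/6}$ | $\eta^{1/4}$ |
| Three-pipe star | $1/\log(1/\eta)$ | $1/\log(1/\eta)$ |
| Star with four or more pipes | none tending to zero | a positive constant |

Travel times are rationally independent for almost every choice of lengths, so the last two rows describe the generic star with closed valves.

### 5.2. Limitations

We have not determined the optimal pointwise exponents for general cascades with $d=1$ or $d=2$. The lower bounds for networks are proved only for stars. The pulses in Theorem 9 are very narrow, and a uniform Lipschitz bound on the error would exclude them by interpolation with Theorem 1.

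Saturation is a long-time effect. For the friction number and interior residual reported in [1], the crossover time $(\lambda s)^{-2/3}$ is about 800 travel times, and it is later with our explicit constants. At the horizon $t=8.33$ used there, the first bound of Theorem 1 is the relevant one. For $b=0$ it halves the interior term of (1). The valve terms in (1) and Corollary 4 use different norms, so neither is always smaller.

On a general cascade, A4 remains a hypothesis of Theorem 1. Surge tanks, in-line machines and unsteady friction are not covered. All bounds involve continuous residual norms, which must be controlled by quadrature estimates or verified evaluation [5].

## 6. CONCLUSION

Quadratic friction is enough to make residual certification of the water hammer equations independent of the horizon in $L_2$, even with closed valves and penalised boundary conditions. On a penstock the resulting rates are optimal, and the maximum error is controlled as well. On a star with rationally independent travel times, refocusing reduces pointwise control to a logarithmic rate for three pipes and destroys it for four or more. A horizon-free certificate for peak values on such a cascade needs information beyond the sizes of the residuals and the approximant.

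## APPENDIX A. SUPPORTING DETAILS

**A.1 The friction coefficient.** If $q\hat q\ge0$, the difference quotient of $\phi$ is $|q|+|\hat q|$. Otherwise it is $(q^2+\hat q^2)/(|q|+|\hat q|)$. In both cases it lies between $\frac12(|q|+|\hat q|)$ and $|q|+|\hat q|$. Since $|\varepsilon|\le|q|+|\hat q|$, this proves (2).

**A.2 The discharge bound.** In the setting of Corollary 4, let $G(s)=(|s|-\bar q)_+^2$. Then

$$
\frac d{dt}\int_0^1\big(G(h+q)+G(h-q)\big)dx=\big[G(h-q)-G(h+q)\big]_0^1-\lambda\int_0^1\phi(q)\big(G'(h+q)-G'(h-q)\big)dx.
$$

The last integral is nonnegative because $G$ is convex. The boundary term vanishes at $x=0$ because $h=0$ there and $G$ is even. It also vanishes at $x=1$ when $q=0$.

If $q>0$ at $x=1$, put $s=\sqrt{1+h/h_0}$. Then

$$
h+q>h-q\ge h_0s^2-h_0-s\ge-h_0-\frac1{4h_0}\ge-\bar q.
$$

Since $G$ is nondecreasing on $[-\bar q,\infty)$, the boundary term is nonpositive. The functional vanishes initially and therefore at all times. Thus $|h\pm q|\le\bar q$, and in particular $|q|\le\bar q$.

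**A.3 Curvature of $\Sigma$.** Put $s_j=\tan\xi_j$. The function $\sum_jA_js_j$ has gradient $g_j=A_j(1+s_j^2)$ and diagonal Hessian $H_j=2A_js_j(1+s_j^2)$. If no $s_j$ vanishes, the Hessian is invertible. Its restriction to $g^\perp$ is then nondegenerate exactly when $\sum_jg_j^2/H_j\ne0$. On $\Sigma$,

$$
\sum_j\frac{g_j^2}{H_j}=\frac12\sum_jA_j\Big(s_j+\frac1{s_j}\Big)=\frac12\sum_j\frac{A_j}{s_j}.
$$

Let $A_i$ be a smallest weight and let $A'=\sum_{j\ne i}A_j$. The hypotheses of Theorem 9 give $A'>A_i$. The point with $s_j=1$ for $j\ne i$ and $s_i=-A'/A_i$ lies on $\Sigma$. There the sum equals $\frac12(A'-A_i^2/A')>0$. The Gaussian curvature is therefore nonzero at this point and in a neighbourhood of it.
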